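# An Elimination Approach to Gap-Dependent Reinforcement Learning under Unknown Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic tabular MDPs whose rewards and transitions are corrupted by an adaptive adversary. Without knowing the total corruption $C$, our algorithm has regret
$$\mathrm{poly}(H)\cdot\widetilde O\big(\min\{G,\sqrt{SAT}\}+SC\big)$$
with high probability. Here $S$, $A$, $H$ and $T$ count states, actions, steps and episodes, and $G$ is the action-gap complexity of Xu et al. (2021). This answers an open question of Wei, Dann and Zimmert (2022), whose bound is $\min\{S^2A/\Delta,\sqrt{S^2AT}\}+S^2A+SAC$ for the policy gap $\Delta$. We have $G\le HA/\Delta$, and $G$ can stay bounded as $\Delta\to0$. The algorithm is efficient and allows several optimal policies. Its corruption term is free of $A$, which improves on earlier bounds even for known $C$. We also prove that the coefficient of $C$ must be at least $S^{1/2-o(1)}$.

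## 1 Introduction

In a fixed Markov decision process (MDP), a learner can do much better than the worst-case regret of $\sqrt T$. If suboptimal actions are noticeably worse than optimal ones, the regret is logarithmic in $T$, with a coefficient determined by the inverse action gaps (Simchowitz and Jamieson, 2019; Xu et al., 2021). Algorithms with this guarantee abandon an action after few samples, so a few corrupted episodes can mislead them for a long time.

When the total corruption $C$ is known, wider confidence intervals preserve the action-gap bound at an additive cost of $SAC$ (Lykouris et al., 2021). For unknown $C$, the same authors pay a multiplicative factor $C$ and an additive $C^2$. Wei et al. (2022) obtained an additive, linear dependence on unknown $C$ through model selection. However, their bound depends on the gap $\Delta$ between the two best *policies*. One rarely visited state makes $\Delta$ tiny, and one tie makes it zero. They left the following question open:

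*Can the action-gap bound and an additive, linear corruption term be achieved together, without knowledge of $C$?*

Jin et al. (2023) later obtained such a bound for a stronger notion of regret, but their algorithm must be told the amount of transition corruption. To our knowledge, the question has remained open.

We answer it affirmatively in Theorem 3, and we also improve the dependence on $S$ and $A$ (Table 1). For example, take an MDP of constant size with constant action gaps, in which one state is reached with probability $T^{-1/2}$, and let $C=T^{1/4}$. The earlier bounds for unknown $C$ are all of order at least $\sqrt T$, while ours is $\widetilde O(T^{1/4})$.

Our method has two parts. The first slows a base algorithm down at random, so that an unknown corruption *budget* becomes an unknown corruption *rate* (Section 3). The second is an elimination algorithm under which *every* surviving policy is nearly optimal, whatever that rate is (Section 4). We never compare the observed rewards of two algorithms, which is the step that brings the policy gap into the model selection approach.

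**A lower bound.** When only rewards are corrupted, the coefficient of $C$ need not depend on $S$ (Jin et al., 2021a). Section 5 shows that corrupted transitions force a coefficient of about $\sqrt S$. We do not close the gap between $\sqrt S$ and $S$. Appendix A describes the earlier ideas that we use.

**Table 1.** Regret up to $\mathrm{poly}(H)$ and logarithmic factors. The measures $G\le G_{\rm SJ}$ are defined in Section 2.1, and $G'$ is the action-gap coefficient of Jin et al. (2023).

| Algorithm | Regret | Restrictions |
|---|---|---|
| Xu et al. (2021) | $G$ | $C=0$ |
| Lykouris et al. (2021) | $\min\{G_{\rm SJ},\sqrt{SAT}\}+S^2A+SAC$ | known $C$ |
| Jin et al. (2023) | $\mathrm{poly}(S,A)(\min\{G',\sqrt T\}+C)$ | known transition corruption |
| Lykouris et al. (2021) | $(1+C)(\min\{G_{\rm SJ},\sqrt{SAT}\}+S^2A)+SAC^2$ | |
| Chen et al. (2021) | $\mathrm{poly}(S,A)(\min\{1/\Delta,\sqrt T\}+C)+C^2$ | inefficient |
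| Wei et al. (2022), COBE | $\sqrt{SAT}+S^2A+SAC$ | |
| Wei et al. (2022), G-COBE | $\min\{S^2A/\Delta,\sqrt{S^2AT}\}+S^2A+SAC$ | unique optimal policy |
| **Theorem 3** | $\min\{G,\sqrt{SAT}\}+SC$ | |

## 2 Problem Setting

We use the model of Wei et al. (2022). As in their gap-dependent theorem, the initial state is fixed.

**Episodic MDPs.** The states form layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_H$, followed by a terminal state $\bot$. Let $\mathcal X=\bigcup_h\mathcal X_h$ and $S=\max_h|\mathcal X_h|$. An MDP with $S$ states takes this form once each state is paired with the step index. The action set $\mathcal A$ has size $A\ge2$. Action $a$ at state $x$ gives a random reward in $[0,1/H]$ with mean $\sigma(x,a)$, and leads to the next layer according to $p(\cdot|x,a)$.

Functions on $\mathcal X$ are extended by zero at $\bot$. We write $pV(x,a)=\sum_yp(y|x,a)V(y)$ and $\mathcal TV=\sigma+pV$. A policy is a map $\pi:\mathcal X\to\mathcal A$. The symbols $V^\pi,V^\star,Q^\star,\Pr^\pi,\mathbb E^\pi$ always refer to the uncorrupted MDP.

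**Corruption.** At the start of round $t$, an adversary chooses an MDP on the same layers, with rewards in $[0,1/H]$, means $\sigma_t$, kernel $p_t$ and Bellman operator $\mathcal T_t$. It may randomize and may use everything from earlier rounds. It does not see the learner's random choices in round $t$. The learner runs a policy $\pi_t$ in this MDP and observes the states, actions and rewards $(x_{t,h},a_{t,h},r_{t,h})_{h\le H}$. Define
$$c_t=\min\Big\{1,\ H\max_{x,a}\sup_{V:\mathcal X\to[0,1]}|(\mathcal TV-\mathcal T_tV)(x,a)|\Big\},\qquad C=\sum_{t=1}^Tc_t .$$
Wei et al. do not truncate at $1$, so our $C$ is at most theirs. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(V^\star(x_1)-V^{\pi_t}(x_1)\big).$$

**Other notation.** For $\delta\in(0,1)$, let $\iota=\ln(16SHA^2T^3/\delta)$. The notation $\widetilde O$ hides absolute constants and fixed powers of $\iota$. We write $u_+=\max\{u,0\}$.

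### 2.1 Ways to Measure the Gaps

Let $\mathrm{gap}(x,a)=V^\star(x)-Q^\star(x,a)$. We assume that some gap is positive, since otherwise the regret is zero. Let $\mathrm{gap}_{\min}$ be the smallest positive gap. Let $Z_{\rm mul}$ be the set of pairs $(x,a)$ for which $a$ is one of at least two optimal actions at $x$. The complexity of Xu et al. (2021) is
$$G=\sum_{(x,a):\,\mathrm{gap}(x,a)>0}\frac1{\mathrm{gap}(x,a)}+\frac{|Z_{\rm mul}|}{\mathrm{gap}_{\min}}.$$
They show that the second term cannot be dropped in general, even when $C=0$. Replacing $Z_{\rm mul}$ by the set of all optimal pairs gives $G_{\rm SJ}\ge G$, the layered form of the complexity of Simchowitz and Jamieson (2019). The question of Wei et al. asks only for $G_{\rm SJ}$.

Our analysis uses a version of $G$ at each scale. Let $Z(\tau)$ count the pairs $(x,a)$ such that $a$ is one of at least two actions at $x$ with gap at most $\tau$. For $\lambda>0$, set
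$$G_\lambda=\sup_{\tau\ge\lambda}Z(\tau)/\tau .$$

**Lemma 1.**

(a) *$G_\lambda\le HSA/\lambda$ for all $\lambda$, and $G_\lambda\le4G$ for $\lambda=\mathrm{gap}_{\min}/4$.*

(b) *$G\ge SA/2$.*

(c) *If one policy is better than every other by at least $\Delta>0$, then $G\le HA/\Delta$.*

## 3 From Corruption Budgets to Corruption Rates

We first state what we need from a base algorithm. Let $L_{\max}=1+\log_2T$.

**Assumption 1 (base algorithm).** ALG takes $T$ and $\delta$ as input and runs in phases. Each phase $\ell\le L_{\max}$ has a deterministic length between $2^\ell$ and $B2^\ell$. It ends with a nonempty policy set $\Pi_\ell$, and phase $\ell+1$ plays only policies in $\Pi_\ell$.

Let $D_\ell$ be the sum of $c_t$ over phase $\ell$. Against any adversary, the following holds with probability at least $1-\delta$. For every phase $\ell$ completed within $T$ rounds, and every $\epsilon\ge0$ such that
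$$D_k\le\epsilon2^k+\iota\quad\text{for all }k\le\ell,\tag{1}$$
all $\pi\in\Pi_\ell$ satisfy
$$V^\star(x_1)-V^\pi(x_1)\le\rho+\beta_12^{-\ell}+\beta_2\epsilon .\tag{2}$$

The numbers $\rho,\beta_1,\beta_2\ge0$ may depend on the MDP and are unknown to the learner.

Such an algorithm is not robust by itself, because its short early phases are cheap to corrupt. STRETCH spreads all phases over similarly long periods. It fills the idle rounds with a policy from the previous epoch.

> **Algorithm 1: STRETCH**
>
> Let $\widehat\pi_0$ be any policy. For epochs $L=1,2,\dots$, until round $T$:
>
> 1. Start a fresh copy of ALG.
> 2. For $\ell=1,\dots,L$, repeat the following until the copy completes phase $\ell$. Draw $\xi_t\sim\mathrm{Bernoulli}(2^{\ell-L})$. If $\xi_t=1$, let the copy play round $t$. Otherwise play $\widehat\pi_{L-1}$ and discard the feedback.
> 3. Let $\widehat\pi_L$ be any policy in the copy's set $\Pi_L$.

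In epoch $L$, phase $\ell$ receives about a $2^{\ell-L}$ fraction of the corruption that occurs while it runs. Hence (1) holds with $\epsilon$ of order $C/2^L$.

**Theorem 2.** *Under Assumption 1, with probability at least $1-(L_{\max}+1)\delta$, STRETCH satisfies*
$$\mathrm{Reg}(T)\le\rho T+10L_{\max}^2(B+\iota)(1+\beta_1+\beta_2C).$$

## 4 Gap-Dependent Bounds

### 4.1 Algorithm Overview

Our base algorithm, ELIM, passes two things from one phase to the next: a set $\mathcal A_\ell(x)$ of active actions and a confidence width $w_\ell(x)$ for each state. Let $\Pi_\ell$ be the set of policies that choose from $\mathcal A_\ell(x)$ at every $x$.

During phase $\ell$, write $K(x)=|\mathcal A_{\ell-1}(x)|$. Call $x$ *open* if $K(x)\ge2$ and *closed* otherwise. A phase collects a separate batch of episodes for each layer, from last to first. It does so with a subroutine COVER (Section 4.2), which tries to visit each state $x$ a target number $m(x)$ of times.

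Following Xu et al. (2021), we pass through closed states without estimating their values. For a round $t$ in the batch of layer $h$, let $h'>h$ be the first step at which the state is open or terminal. Set
$$Y_t^\pm=\sum_{s=h}^{h'-1}r_{t,s}+V^\pm(x_{t,h'}),$$
where $V^\pm$ are the upper and lower value estimates from earlier batches of the same phase. Let $v_h=(H-h+1)/H$ and $m_0=260H^2A\iota$.

> **Algorithm 2: ELIM**
>
> Set $\mathcal A_0(x)=\mathcal A$ and $w_0(x)=1$. In phase $\ell=1,2,\dots$, let $n=2^\ell$ and
> $$\tau_j=32H2^{-j},\qquad\mathcal O_j=\{x\text{ open}:w_{\ell-1}(x)\le\tau_j\}.$$
> For $h=H,\dots,1$:
>
> 1. For each $i,j\in\{0,\dots,\ell\}$, run COVER$(\mathcal A_{\ell-1},m_{hij},n)$ with
> $$m_{hij}(x)=\max\big\{2^im_0,\ 72H\iota K(x)4^j\,\mathbf 1[x\in\mathcal O_j\cap\mathcal X_h]\big\}.$$
> These rounds form *batch $h$*. For $x\in\mathcal X_h$, let $N_\ell(x)$ count the visits to $x$ in this batch. Let $\nu_t(a|x)$ be the action probabilities used by COVER.
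> 2. For each open $x\in\mathcal X_h$ and $a\in\mathcal A_{\ell-1}(x)$: if $N_\ell(x)<m_0$, set $b_\ell(x)=1$, $Q^+(x,a)=v_h$ and $Q^-(x,a)=0$. Otherwise set $b_\ell(x)=\sqrt{72H\iota K(x)/N_\ell(x)}$, and let $Q^\pm(x,a)$ be the projection onto $[0,v_h]$ of
> $$\Bigg(\frac1{N_\ell(x)}\sum_{t\in\text{batch }h}\frac{\mathbf 1[x_{t,h}=x,\,a_{t,h}=a]}{\nu_t(a|x)}Y_t^\pm\Bigg)\pm b_\ell(x).$$
> 3. For each open $x\in\mathcal X_h$, with $a$ ranging over $\mathcal A_{\ell-1}(x)$, set
> $$V^\pm(x)=\max_aQ^\pm(x,a),\qquad\mathcal A_\ell(x)=\{a:Q^+(x,a)\ge V^-(x)\},$$
> $$w_\ell(x)=\max\big\{b_\ell(x),\ \max_a(Q^+-Q^-)(x,a)\big\}.$$
> 4. For each closed $x\in\mathcal X_h$, set $\mathcal A_\ell(x)=\mathcal A_{\ell-1}(x)$ and $b_\ell(x)=w_\ell(x)=0$.

The index $i$ ranges over guesses of the corruption, and $j$ ranges over target accuracies. Wrong guesses cost little, because every call plays only active policies. By backward induction, $0\le Y_t^-\le Y_t^+\le v_h$ and $Q^-\le Q^+$. So a maximizer of $Q^-(x,\cdot)$ always survives, and $\Pi_\ell$ is nonempty.

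**Theorem 3.** *With probability at least $1-O(L_{\max}\delta)$, STRETCH with base algorithm ELIM satisfies*
$$\mathrm{Reg}(T)=\widetilde O\Big(\min\big\{H^5G,\ H^{7/2}\sqrt{SAT}\big\}+H^7SA+H^{10}SC\Big).$$
*In particular, $\mathrm{Reg}(T)=\mathrm{poly}(H)\cdot\widetilde O(\min\{G,\sqrt{SAT}\}+SC)$. The algorithm knows neither $C$ nor the gaps. It stores $O(HSA)$ numbers and uses $O(HSA)$ arithmetic operations per round.*

The next two subsections state the key lemmas. They concern ELIM run alone, and they hold on one event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix B.

### 4.2 Collecting Samples

COVER maintains an upper bound $U(x)$ on the probability of getting from $x$ to a state that has not met its target. At each state it runs EXP3 (Auer et al., 2002), using the value of $U$ at the next state as the gain. Let $\eta=1/(8H)$.

> **Algorithm 3: COVER$(\mathcal B,m,n)$**
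>
> Let $K(x)=|\mathcal B(x)|$. Set $U(x)=1$ and $k(x)=g(x)=\widehat g(x,a)=0$ for all $x\in\mathcal X$ and $a\in\mathcal B(x)$. In each of $n$ rounds $t$:
>
> 1. Let $U_t=U$. Draw $\pi_t(x)\in\mathcal B(x)$ independently for each $x$ from
> $$\nu_t(a|x)=(1-\eta)\frac{\exp(\eta\widehat g(x,a)/K(x))}{\sum_{a'\in\mathcal B(x)}\exp(\eta\widehat g(x,a')/K(x))}+\frac\eta{K(x)},$$
> and play $\pi_t$.
> 2. For each observed transition $(x,a,y)$, add $1$ to $k(x)$, add $U_t(y)$ to $g(x)$, and add $U_t(y)/\nu_t(a|x)$ to $\widehat g(x,a)$.
> 3. For each visited $x$ with $g(x)+m(x)\le(1-4\eta)k(x)U_t(x)$, set $U(x)=(1-\eta)U_t(x)$ and reset $k(x)$, $g(x)$ and $\widehat g(x,\cdot)$ to zero.

**Lemma 4.** *Consider a completed call with total corruption $D$, in which $m(x)\ge128H^2A\iota+D$ for all $x$. Let $F$ be the set of states $x$ visited fewer than $m(x)$ times in the call. On $\mathcal E$, for every $h$ and every policy $\pi$ that chooses from $\mathcal B$,*
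$${\Pr}^\pi(x_h\in F)\le\frac{40H\iota}n\sum_{x\in\mathcal X}m(x).$$

The allowance $D$ is paid once per state, rather than once per state-action pair. Together with the importance weighting in ELIM, this removes the factor $A$ from the corruption term.

### 4.3 Eliminating Actions

For $f:\mathcal X\to[0,\infty)$, define
$$\mathcal M_\ell f(x)=f(x)+\max_{a\in\mathcal A_\ell(x)}p\mathcal M_\ell f(x,a),\qquad\|f\|_\ell=\mathcal M_\ell f(x_1)=\max_{\pi\in\Pi_\ell}\mathbb E^\pi\sum_{h=1}^Hf(x_h).$$
Both are monotone, subadditive and positively homogeneous in $f$, and nonincreasing in $\ell$. Under any $\pi\in\Pi_\ell$, the sequence $\mathcal M_\ell f(x_h)$ is a supermartingale. Therefore
$$\|\mathcal M_\ell f\|_\ell\le H\|f\|_\ell .\tag{3}$$

In Lemmas 5–8, we assume that $\mathcal E$ holds, that phase $\ell$ is completed within $T$ rounds, and that $\epsilon\in[0,1]$ satisfies (1). The number $\lambda>0$ is arbitrary.

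Corruption adds a bias that the bonus $b_\ell$ does not cover. Define $z_\ell(x)=\min\{1,\epsilon2^\ell/N_\ell(x)\}$ if $x$ is open in phase $\ell$ and $N_\ell(x)\ge m_0$, and $z_\ell(x)=0$ otherwise. This bias can be large at single states, but it is small along every active policy.

**Lemma 5.** $\|z_\ell\|_{\ell-1}=\widetilde O(H^3S\epsilon)$.

ELIM may eliminate optimal actions. The next lemma bounds the total effect of these mistakes.

**Lemma 6.** *We have $w_\ell\le\mathcal M_{\ell-1}(4b_\ell+2z_\ell)$. Moreover, there is $e_\ell:\mathcal X\to[0,1]$ with $\|e_\ell\|_{\ell-1}=\widetilde O(H^5S\epsilon)$ such that*
$$\mathrm{gap}(x,a)\le2w_\ell(x)+e_\ell(x)\quad\text{for all }x\text{ and all }a\in\mathcal A_\ell(x).\tag{4}$$

States with a small width and several active actions receive large targets in the next phase. The adversary can create such states, but only a limited number of them.

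**Lemma 7.** *For every $\tau\ge\lambda$, and also when $\ell=0$,*
$$\frac1\tau\sum_{x:\ |\mathcal A_\ell(x)|\ge2,\ w_\ell(x)\le\tau}|\mathcal A_\ell(x)|\ \le\ 3G_\lambda+\widetilde O\big(S+H^5S\epsilon2^\ell\big).$$

This bounds the sum of the targets in Lemma 4, and makes the widths contract from phase to phase.

**Lemma 8.** $\|(w_\ell-\lambda)_+\|_\ell=\widetilde O\big((H^4G_\lambda+H^6SA)2^{-\ell}+H^9S\epsilon\big)$.

Lemmas 6 and 8 give Assumption 1, and Theorem 3 follows from Theorem 2. The details are in Appendix E.

## 5 A Lower Bound on the Corruption Term

**Theorem 9.** *Let $d\ge1$ be an integer and $q\ge8d$ a prime. Let $H=2$, $S=q^2$, $A=q^{d+1}$ and $T=\lfloor A^2/4\rfloor$. For every learner, there are an MDP with $G\le10SA$ and an oblivious randomized adversary such that*
$$\mathbb E[C]\le\frac{4dT}{\sqrt S}\qquad\text{and}\qquad\mathbb E[\mathrm{Reg}(T)]\ge\frac T8 .$$
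*Consequently, for any fixed $r\ge0$ and $\gamma<1/2$, no learner guarantees*
$$\mathbb E[\mathrm{Reg}(T)]=\widetilde O\big(S^r(G+\sqrt{AT})+S^\gamma\,\mathbb E[C]\big).$$

The learner in this theorem may know the bound on $\mathbb E[C]$. The proof also applies to the untruncated definition of $c_t$.

## 6 Conclusions and Future Work

In tabular MDPs, the action-gap bound for uncorrupted learning survives unknown corruption of rewards and transitions. Up to horizon and logarithmic factors, the additive cost is $SC$. Several questions remain.

- The best coefficient of $C$ lies between $S^{1/2-o(1)}$ and $S$, and we do not know where.
- The powers of $H$ and $\iota$ in Theorem 3 are large, and we claim no improvement in them.
- COBE allows adversarial initial states, and Jin et al. (2023) allow fully adversarial rewards. Theorem 3 covers neither extension.
- Theorem 2 does not use the tabular structure. Is there a gap-dependent base algorithm for linear MDPs?

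## Appendix A. Related Work

**Corrupted bandits and MDPs.** Reducing corruption by subsampling is due to Lykouris et al. (2018), and is also central to Wei et al. (2022). Gupta et al. (2019) use growing epochs that each depend only on the previous one, and pad exploration with the current best arm. STRETCH combines these ideas, with a sampling probability that increases across the phases of a single base algorithm. Jin et al. (2021a) and Li et al. (2026) give action-gap bounds under reward corruption with fixed transitions.

**Elimination and gap-dependent bounds.** The elimination rule and the multi-step estimates through closed states come from Xu et al. (2021). Zhang et al. (2025) give a corrected version of that algorithm and its analysis. Our use of $(w_\ell-\lambda)_+$ is a form of the clipping argument of Simchowitz and Jamieson (2019). Lattimore et al. (2020) show that phased elimination tolerates unknown misspecification in linear bandits. Assumption 1 is a robust analogue of the uniform last-iterate guarantee of Liu et al. (2024a), who also explore with adversarial bandit algorithms inside an elimination scheme.

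**Sample collection.** Tarbouriech et al. (2021) and Wagenmaker et al. (2022) study exploration with prescribed visit counts in uncorrupted MDPs. Running an adversarial bandit algorithm at each state on optimistic next-state values is the idea of V-learning (Jin et al., 2021b).

**Lower bounds.** The $\Omega(SAC)$ bound of Wu et al. (2021) concerns a stronger adversary, which reacts to the learner's current actions. It therefore does not conflict with Theorem 3. Liu et al. (2024b) separate the two adversaries in linear bandits. Theorem 9 is a tabular counterpart of lower bounds based on nearly orthogonal features (Lattimore et al., 2020), and uses the polynomial set system of Nisan and Wigderson (1994).

## Appendix B. Concentration Inequalities

**Lemma 10.** *Let $X_1,\dots,X_T\in[0,1]$ be an adapted sequence with conditional means $\mu_t$, and fix $\kappa\in(0,1]$. With probability at least $1-2T^2e^{-\iota}$, every interval $I\subseteq\{1,\dots,T\}$ satisfies*
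$$\Big|\sum_{t\in I}(X_t-\mu_t)\Big|\le\kappa\sum_{t\in I}\mu_t+\frac\iota\kappa .$$

*Proof.* We have $e^{\pm\kappa X_t}\le1\pm\kappa X_t+\kappa^2X_t$. So for fixed $I$, the variable $\exp\big(\sum_{t\in I}[\pm\kappa(X_t-\mu_t)-\kappa^2\mu_t]\big)$ has mean at most $1$. Apply Markov's inequality and a union bound over signs and intervals. ∎

**The event $\mathcal E$.** Run ELIM for $T$ rounds. For each $h$, $x\in\mathcal X_h$ and $a$, consider the sequences
$$\mathbf 1[x_{t,h}=x]\qquad\text{and}\qquad\frac\eta{K(x)}\cdot\frac{\mathbf 1[x_{t,h}=x,\,a_{t,h}=a]}{\nu_t(a|x)}\cdot Y,\quad Y\in\{U_t(x_{t,h+1}),Y_t^+,Y_t^-\}.$$
Here $K(x)$ refers to the phase containing $t$. A weighted term is set to zero when $a$ is inactive, and the terms with $Y_t^\pm$ are set to zero outside the batches of layer $h$. All terms lie in $[0,1]$, because $\nu_t(a|x)\ge\eta/K(x)$.

For the indicators, we condition on the past and on the adversary's choice in round $t$. For the weighted terms, we also condition on the trajectory of round $t$ up to $x_{t,h}$. The actions $\pi_t(x)$ are independent across states, so $a_{t,h}$ then has law $\nu_t(\cdot|x_{t,h})$.

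Let $\mathcal E$ be the event that the bound of Lemma 10 holds for all these sequences and all $\kappa\le1$ in
$$\{1,\eta\}\cup\big\{\sqrt{8HK\iota/N}:\ K\in\{1,\dots,A\},\ N\in\{1,\dots,T\}\big\}.$$
There are at most $4SHA$ sequences and $2AT$ values of $\kappa$, so $\Pr(\mathcal E)\ge1-\delta$. The event does not depend on $\epsilon$ or $\lambda$.

**Lemma 11.** *For $f:\mathcal X\to[0,1]$, we have $|(p-p_t)f(x,a)|\le c_t$. For any policy or mixture of policies, the expectations of $f(x_h)$ under $p$ and under $p_t$ differ by at most $c_t$.*

*Proof.* Both claims are trivial if $c_t=1$, so let $c_t<1$. At the last layer the kernels agree. At the other layers,
$$2(p-p_t)f=(\mathcal T-\mathcal T_t)f-(\mathcal T-\mathcal T_t)(1-f).$$
Thus the kernels are within $c_t/H$ in total variation. Coupling the two trajectories step by step gives the second claim. ∎

## Appendix C. Omitted Proofs in Sections 2 and 3

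**Proof of Lemma 1.** (a) The first bound follows from $Z(\tau)\le HSA$. For the second, a unique optimal action is counted in $Z(\tau)$ only if a suboptimal action at the same state is counted too. Hence
$$Z(\tau)\le2\,|\{(x,a):0<\mathrm{gap}(x,a)\le\tau\}|+|Z_{\rm mul}|.$$
Divide by $\tau\ge\mathrm{gap}_{\min}/4$.

(b) Gaps are at most $1$, so each state contributes at least $A-1$ to $G$.

(c) Let $\pi$ be that policy, and let $\omega(x)$ be its probability of visiting $x$. Changing only its action at $x$ to $a\ne\pi(x)$ loses $\omega(x)(V^\pi(x)-\mathcal TV^\pi(x,a))\ge\Delta$. So $\pi$ is strictly greedy for $V^\pi$ at every state. It follows that $V^\pi=V^\star$, that $Z_{\rm mul}$ is empty, and that $1/\mathrm{gap}(x,a)\le\omega(x)/\Delta$. Now use $\sum_x\omega(x)=H$. ∎

**Proof of Theorem 2.** A completed epoch $L$ lasts at least $2^L$ rounds, so at most $L_{\max}$ epochs are started. Whenever a copy of ALG plays, the MDP of that round is fixed before the copy draws its policy. The copy therefore faces a valid adversary, whose internal randomness includes the coins $\xi_t$ and the idle rounds. So the guarantee of Assumption 1 holds for all copies with probability at least $1-L_{\max}\delta$.

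Apply Lemma 10 to $\xi_tc_t$ with $\kappa=1$, and to $\xi_t$ with $\kappa=1/2$. This fails with probability at most $4T^2e^{-\iota}\le\delta$.

Consider the interval $I$ spent on phase $\ell$ of epoch $L$, possibly cut short at round $T$. Since $c_t$ is chosen before $\xi_t$, the first application gives
$$D_\ell\le2\cdot2^{\ell-L}C+\iota .$$
Thus (1) holds throughout epoch $L$ with $\epsilon_L=2^{1-L}C$. The second application gives $B2^\ell\ge\frac12|I|2^{\ell-L}-2\iota$, so $|I|\le2^{L+1}(B+\iota)$.

Charge $\rho$ to every round, and bound the remaining regret in $I$ as follows.

- The rounds with $\xi_t=1$ cost at most $2B$ if $\ell=1$. If $\ell\ge2$, they cost at most $B2^\ell(\beta_12^{1-\ell}+\beta_2\epsilon_L)\le2B(\beta_1+\beta_2C)$.
- The rounds with $\xi_t=0$ occur only if $L\ge2$. By (2) for epoch $L-1$, they cost at most $|I|(\beta_12^{1-L}+\beta_2\epsilon_{L-1})\le8(B+\iota)(\beta_1+\beta_2C)$.

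There are at most $L_{\max}^2$ such intervals. ∎

## Appendix D. Omitted Proofs in Section 4.2

**Proof of Lemma 4.** The resets at a state $x$ divide its visits into *blocks*. The value $U_t(x)$ is constant within a block.

*Step 1: the gain in a block.* This is the EXP3 calculation of Auer et al. (2002). Fix $x$ and drop it from the notation. Let $W=\sum_a\exp(\eta\widehat g(a)/K)$, which equals $K$ at the start of a block.

Consider a visit with action $a$, probability $\nu=\nu_t(a|x)$ and gain $u\in[0,1]$. It raises the exponent of $a$ by $s=\eta u/(K\nu)\le1$. The share of $a$ in $W$ is at most $\nu/(1-\eta)$. So $\ln W$ increases by at most
$$\frac\nu{1-\eta}(s+s^2)\le\frac{\eta/K}{1-\eta}\Big(u+\frac\eta K\cdot\frac u\nu\Big).$$
Sum over the block and use $\sum_a\widehat g(a)\le K\max_a\widehat g(a)$. This gives
$$\frac\eta K\max_a\widehat g(a)-\ln K\le\frac{\eta/K}{1-\eta}\big(g+\eta\max_a\widehat g(a)\big),$$
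and hence $g\ge(1-2\eta)\max_a\widehat g(a)-K\ln K/\eta$.

On $\mathcal E$ with $\kappa=\eta$, we have $\widehat g(a)\ge(1-\eta)\sum_tp_tU_t(x,a)-K\iota/\eta^2$, where $t$ ranges over the visits in the block. Now use Lemma 11 and $2K\iota/\eta^2+D\le m(x)$. For every $a\in\mathcal B(x)$, we obtain
$$g+m(x)\ge(1-3\eta)\sum_tpU_t(x,a).\tag{5}$$

*Step 2: $U$ bounds the reaching probability.* We claim that after every round, $U(x)\ge pU(x,a)$ for all $x$ and all $a\in\mathcal B(x)$. This holds initially. Since $U$ only decreases, it suffices to check a state $x$ that was just reset. Suppose its block had $k$ visits and value $u$. By (5) and the reset condition,
$$(1-3\eta)k\,pU(x,a)\le(1-4\eta)ku\le(1-3\eta)(1-\eta)ku .$$
So $pU(x,a)\le(1-\eta)u=U(x)$, as claimed.

A reset needs at least $m(x)$ visits, so the final $U$ equals $1$ on $F$. By the claim, $U(x_h)$ is a supermartingale under $\pi$. Therefore
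$${\Pr}^\pi(x_h\in F)\le U(x_1)\le\frac1n\sum_tU_t(x_1).\tag{6}$$

*Step 3: the sum in (6).* A reset needs $nU_t(x)\ge1$. So each state has at most $2+\ln(n)/\eta\le10H\iota$ blocks.

Take a block, possibly unfinished, with $k$ visits, value $u$ and gain $g$. Either $k=1$, or the reset test failed after visit $k-1$. In both cases,
$$(1-4\eta)ku\le g+m(x)+1\le g+2m(x).$$
Let $\Sigma_h=\sum_tU_t(x_{t,h})$, so that $\Sigma_{H+1}=0$. Summing over all blocks in layer $h$ gives
$$(1-4\eta)\Sigma_h\le\Sigma_{h+1}+20H\iota\sum_{x\in\mathcal X_h}m(x).$$
Since $(1-4\eta)^H\ge1/2$, we get $\Sigma_1\le40H\iota\sum_xm(x)$. Substitute this into (6). ∎

## Appendix E. Omitted Proofs in Section 4.3

Fix phase $\ell$ and write $n=2^\ell$. Let $i^\star$ be the least $i\ge0$ with $2^im_0\ge2\epsilon n$, and let $m_\star=2^{i^\star}m_0$. Then $i^\star\le\ell$, and
$$128H^2A\iota+D_\ell\ \le\ m_0/2+\epsilon n\ \le\ m_\star\ \le\ \max\{m_0,4\epsilon n\}.$$
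So Lemma 4 applies to every call with $i\ge i^\star$. A batch contains all the visits of each of its calls. Hence, for $\pi\in\Pi_{\ell-1}$, $i^\star\le i\le\ell$ and $0\le j\le\ell$,
$${\Pr}^\pi\big(N_\ell(x_h)<m_{hij}(x_h)\big)\le\frac{40H\iota}n\sum_xm_{hij}(x).\tag{7}$$
Here the data are fixed, and the probability is over a fresh trajectory in the uncorrupted MDP.

**Proof of Lemma 5.** By the upper bound on $m_\star$ and a dyadic decomposition,
$$z_\ell(x)\le\frac{4\epsilon n}{\max\{N_\ell(x),m_\star\}}\le4\epsilon n\Big(\frac1n+\sum_{i=i^\star}^\ell\frac2{2^im_0}\mathbf 1[N_\ell(x)<2^im_0]\Big).$$
The target $m_{hi0}$ equals $2^im_0$ at every state. So (7) gives $\Pr^\pi(N_\ell(x_h)<2^im_0)\le40H^2S\iota\,2^im_0/n$. Therefore
$$\mathbb E^\pi z_\ell(x_h)\le4\epsilon\big(1+80(\ell+1)H^2S\iota\big).$$
Sum over $h$. ∎

**Proof of Lemma 6.** Write $b,z,\mathcal M$ for $b_\ell,z_\ell,\mathcal M_{\ell-1}$. For the analysis, extend the estimates to each closed state $x$ with active action $a$ by $V^\pm(x)=Q^\pm(x,a)=\mathcal TV^\pm(x,a)$. On layer $h$, both $V^\pm$ and $\mathcal TV^\pm$ then lie in $[0,v_h]$. The values on layers after $h$ are fixed before batch $h$ begins.

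*Step 1: Bellman errors.* For a round $t$ of batch $h$, telescoping through the closed states gives
$$Y_t^\pm-\mathcal TV^\pm(x_{t,h},a_{t,h})=\sum_{s=h}^{h'-1}\big(r_{t,s}+V^\pm(x_{t,s+1})-\mathcal TV^\pm(x_{t,s},a_{t,s})\big).$$
The event $s<h'$ is determined on arrival at $x_{t,s}$. The $s$-th term has conditional mean $(\mathcal T_tV^\pm-\mathcal TV^\pm)(x_{t,s},a_{t,s})$. Also, the left side lies in $[-1,1]$. So, given the history through $(x_{t,h},a_{t,h})$, its mean is at most $c_t$ in absolute value.

Let $x$ be open with $N=N_\ell(x)\ge m_0$, and take $\kappa=\sqrt{8HK(x)\iota/N}=b(x)/3$. On $\mathcal E$, the weighted average in step 2 of ELIM is within $\kappa+8HK(x)\iota/(\kappa N)=2\kappa$ of the average of its conditional means. That average is within $D_\ell/N\le\epsilon n/N+\kappa$ of $\mathcal TV^\pm(x,a)$. Adding $\pm b(x)$ and projecting gives
$$Q^+(x,a)-\mathcal TV^+(x,a),\ \ \mathcal TV^-(x,a)-Q^-(x,a)\ \in\ [-z(x),\ 2b(x)+z(x)].\tag{8}$$
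The truncation of $z$ at $1$ is valid because both differences lie in $[-1,1]$. At open states with $N_\ell(x)<m_0$, the differences lie in $[0,1]$ and $b=1$. At closed states they vanish. So (8) holds for all $x$ and all $a\in\mathcal A_{\ell-1}(x)$.

*Step 2: widths.* Let $d(x)=\max_a(Q^+-Q^-)(x,a)$, so that $V^+-V^-\le d$. By (8), $d(x)\le4b(x)+2z(x)+\max_apd(x,a)$. Backward induction gives $d\le\mathcal M(4b+2z)$. The same bound holds for $b$, and hence for $w_\ell$.

*Step 3: surviving actions.* Let $V_k$ be the optimal value function of the uncorrupted MDP restricted to $\mathcal A_k$, and let $Q_k=\mathcal TV_k$. Thus $V_0=V^\star$. Backward induction with (8) gives
$$Q^-(x,a)-\mathcal Mz(x)\le Q_{\ell-1}(x,a)\le Q^+(x,a)+\mathcal Mz(x).\tag{9}$$
If $x$ is open and $a\in\mathcal A_\ell(x)$, then $V^-(x)\le Q^+(x,a)$. So $V^+(x)-Q^-(x,a)\le2w_\ell(x)$, and (9) gives
$$V_{\ell-1}(x)-Q_{\ell-1}(x,a)\le2w_\ell(x)+2\mathcal Mz(x).$$
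At a closed state the left side is zero. Since $Q^\star\ge Q_{\ell-1}$ and gaps are at most $1$, inequality (4) holds with
$$e_\ell=\min\{1,\ V^\star-V_{\ell-1}+2\mathcal Mz\}.$$

*Step 4: the cost of wrong eliminations.* We claim that each $x$ has an action $a'\in\mathcal A_\ell(x)$ with $V_{\ell-1}(x)-Q_{\ell-1}(x,a')\le2\mathcal Mz(x)$. Let $a$ maximize $Q_{\ell-1}(x,\cdot)$ over $\mathcal A_{\ell-1}(x)$. If $a$ survives, take $a'=a$. Otherwise let $a'$ maximize $Q^-(x,\cdot)$. Then $Q^+(x,a)<Q^-(x,a')$, and the claim follows from (9).

Consequently,
$$(V_{\ell-1}-V_\ell)(x)\le2\mathcal Mz(x)+p(V_{\ell-1}-V_\ell)(x,a'),$$
so $0\le V_{\ell-1}-V_\ell\le2\mathcal M\mathcal Mz$. The same argument applies to each earlier phase. Telescoping $V^\star-V_{\ell-1}$ and using (3) and Lemma 5, we get
$$\|e_\ell\|_{\ell-1}\le2H^2\sum_{k=1}^\ell\|z_k\|_{k-1}=\widetilde O(H^5S\epsilon).\qquad∎$$

**Proof of Lemma 7.** Set $e_0=0$, so that (4) also holds for $\ell=0$. Split the states in the sum into two groups.

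If $e_\ell(x)\le\tau$, then by (4) all active actions at $x$ have gap at most $3\tau$, and there are at least two of them. These states contribute at most $Z(3\tau)/\tau\le3G_\lambda$.

If $e_\ell(x)>\tau$, then $\ell\ge1$ and $\tau<1$. The state $x$ was open in phase $\ell$, and $b_\ell(x)\le w_\ell(x)\le\tau<1$. By the definition of $b_\ell$,
$$\frac{|\mathcal A_\ell(x)|}\tau\le\frac{\tau N_\ell(x)}{72H\iota}\le\frac{e_\ell(x)N_\ell(x)}{72H\iota}.$$
For $x\in\mathcal X_h$, let $\omega_t(x)$ be the probability of visiting $x$ under $p_t$ and $\nu_t$. On $\mathcal E$ with $\kappa=1$, we have $N_\ell(x)\le2\sum_{t\in\text{batch }h}\omega_t(x)+\iota$. Lemma 11 is deterministic, so it applies to the data-dependent function $e_\ell$. It gives $\sum_{x\in\mathcal X_h}\omega_t(x)e_\ell(x)\le\|e_\ell\|_{\ell-1}+c_t$. The phase has $H(\ell+1)^2n$ rounds, so
$$\sum_xe_\ell(x)N_\ell(x)\le2H(\ell+1)^2n\|e_\ell\|_{\ell-1}+2D_\ell+HS\iota=\widetilde O(H^6S\epsilon n+HS).$$
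Divide by $72H\iota$. ∎

**Proof of Lemma 8.** Let $\Phi_\ell=\|(w_\ell-\lambda)_+\|_\ell$, so that $\Phi_0\le H$. Let $f=(4b_\ell-\lambda/H)_+$. Lemma 6 gives $w_\ell\le\lambda+\mathcal M_{\ell-1}(f+2z_\ell)$. By (3),
$$\Phi_\ell\le H\|f\|_{\ell-1}+2H\|z_\ell\|_{\ell-1}.\tag{10}$$

Define
$$J=\{1\le j\le\ell:\tau_j\ge\lambda\},\qquad F_j=\bigcup_h\{x\in\mathcal X_h:N_\ell(x)<m_{hi^\star j}(x)\}.$$
The function $f$ vanishes at closed states. For an open $x$, choose $j\ge1$ with $2^{-j}<b_\ell(x)\le2^{1-j}$. Then $4b_\ell(x)\le8\cdot2^{-j}=\tau_j/(4H)$. There are three cases.

- If $\tau_j<\max\{w_{\ell-1}(x),\lambda\}$, then $f(x)\le(w_{\ell-1}(x)-\lambda)_+/(4H)$.
- If $j>\ell$, then $f(x)\le4/n$.
- Otherwise $j\in J$ and $x\in\mathcal O_j$. Since $b_\ell(x)>2^{-j}$, either $N_\ell(x)<m_0$ or $N_\ell(x)<72H\iota K(x)4^j$. So $x\in F_j$.

It follows that
$$\|f\|_{\ell-1}\le\frac{\Phi_{\ell-1}}{4H}+\frac{4H}n+8\sum_{j\in J}2^{-j}\|\mathbf 1_{F_j}\|_{\ell-1}.\tag{11}$$
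For $j\in J$, sum (7) over $h$ and use $2^j=32H/\tau_j$. Then apply Lemma 7 to phase $\ell-1$:
$$\begin{aligned}2^{-j}\|\mathbf 1_{F_j}\|_{\ell-1}&\le\frac{40H\iota}n\Big(H^2Sm_\star+72H\iota\cdot\frac{32H}{\tau_j}\sum_{x\in\mathcal O_j}K(x)\Big)\\&=\widetilde O\Big(\frac{H^3G_\lambda+H^5SA}n+H^8S\epsilon\Big).\end{aligned}$$
Combining this with (10), (11) and Lemma 5 gives
$$\Phi_\ell\le\tfrac14\Phi_{\ell-1}+R_12^{-\ell}+R_2\epsilon,$$
where $R_1=\widetilde O(H^4G_\lambda+H^6SA)$ and $R_2=\widetilde O(H^9S)$. Since $\ell\le\iota$, we can choose $R_1$ and $R_2$ independently of $\ell$. The recursion also holds in every earlier phase. Unrolling it gives $\Phi_\ell\le4^{-\ell}H+2R_12^{-\ell}+2R_2\epsilon$. ∎

**Proof of Theorem 3.** Phase $\ell$ has $H(\ell+1)^22^\ell$ rounds and plays only policies in $\Pi_{\ell-1}$. So we may take $B=H(L_{\max}+1)^2$.

Assume $\mathcal E$ and (1) with $\epsilon\le1$, and let $\pi\in\Pi_\ell$. By the performance difference identity and (4),
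$$V^\star(x_1)-V^\pi(x_1)=\mathbb E^\pi\sum_h\mathrm{gap}(x_h,a_h)\le2H\lambda+2\Phi_\ell+\|e_\ell\|_{\ell-1}.$$
If $\lambda=\mathrm{gap}_{\min}/4$, every positive gap is at least $4\lambda$. Then (4) implies $\mathrm{gap}(x,a)\le4(w_\ell(x)-\lambda)_++2e_\ell(x)$ for all active $a$. In that case the right side can be replaced by $4\Phi_\ell+2\|e_\ell\|_{\ell-1}$.

By Lemmas 6 and 8, Assumption 1 holds for every $\lambda>0$ with
$$\rho=2H\lambda,\qquad\beta_1=\widetilde O(H^4G_\lambda+H^6SA),\qquad\beta_2=\widetilde O(H^9S),$$
and with $\rho=0$ when $\lambda=\mathrm{gap}_{\min}/4$. We take $\beta_2\ge1$, which makes (2) trivial for $\epsilon>1$. Theorem 2 now gives
$$\mathrm{Reg}(T)\le\rho T+\widetilde O(H^5G_\lambda+H^7SA+H^{10}SC).$$
The algorithm does not depend on $\lambda$. Apply this bound with $\lambda=\mathrm{gap}_{\min}/4$ and with $\lambda=H^{5/2}\sqrt{SA/T}$, and use Lemma 1(a). This proves the first claim.

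If $T\ge SA$, then $SA\le2\min\{G,\sqrt{SAT}\}$ by Lemma 1(b). If $T<SA$, then $\mathrm{Reg}(T)\le T\le2\min\{G,\sqrt{SAT}\}$. This proves the second claim.

Finally, all estimates are computed from running sums, with a constant number of them for each state-action pair. This gives the bounds on memory and time. ∎

## Appendix F. Omitted Proofs in Section 5

**Proof of Theorem 9.**

*The MDPs.* Let $\mathcal X_2=\mathbb F_q^2$. Identify the actions with the polynomials over $\mathbb F_q$ of degree at most $d$, and let $\Gamma_a\subset\mathbb F_q^2$ be the graph of $a$. Two distinct graphs share at most $d$ points. At $x_1$, action $a$ gives reward zero and leads to a uniform point of $\Gamma_a$.

Fix two actions $(a^\star,b^\star)$, and call the pairs in $\Gamma_{a^\star}\times\{b^\star\}$ *special*. A special pair gives reward $1/2$. Every other pair in layer 2 gives a reward uniform on $\{0,1/2\}$. Let $\alpha=d/q\le1/8$. Every positive gap is at least $(1-\alpha)/4\ge1/5$, so $G\le5(S+1)A\le10SA$.

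*The adversary.* For $a\ne a^\star$, let $p'(\cdot|x_1,a)$ put mass $1/(2d)$ on each point of $\Gamma_a\cap\Gamma_{a^\star}$, and spread the rest uniformly over $\Gamma_a\setminus\Gamma_{a^\star}$. For $a^\star$, let $p'=p$. Then $\alpha p'\le p$ pointwise, so $p''=(p-\alpha p')/(1-\alpha)$ is a transition kernel. Independently in each round, the adversary chooses between two options.

- With probability $\alpha$, it uses $p'$ and sets the special rewards to zero. Here $c_t\le2$, even without truncation.
- Otherwise it uses $p''$ and the true rewards. The kernels $p''$ and $p$ are within $\alpha/(1-\alpha)$ in total variation, so $c_t\le2\alpha/(1-\alpha)$.

Thus $\mathbb E[C]\le4\alpha T=4dT/\sqrt S$.

*What the learner sees.* Averaged over the adversary's coin, action $a$ still leads to a uniform point of $\Gamma_a$. If $a\ne a^\star$, each point of $\Gamma_a\cap\Gamma_{a^\star}$ occurs jointly with each of the two options with probability $1/(2q)$. So the reward of $b^\star$ there is uniform on $\{0,1/2\}$.

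Let $t^\star$ be the first round in which the learner's two actions are $(a^\star,b^\star)$. Until the last reward of that round, the observations have the same law as in the uncorrupted MDP with no special pairs. In that MDP, the learner tries at most $T$ of the $A^2$ action pairs. So for some choice of $(a^\star,b^\star)$,
$$\Pr(t^\star\le T)\le T/A^2\le1/4 .$$

*The regret.* Let $\psi(\pi)$ be the probability that $\pi$ plays $(a^\star,b^\star)$. The corruption does not change it. In the true MDP, $\pi$ visits a special pair with probability at most $\psi(\pi)+\alpha$. Its suboptimality is therefore at least $(1-\psi(\pi)-\alpha)/4$. Hence
$$\mathbb E[\mathrm{Reg}(T)]\ge\frac14\sum_{t=1}^T\mathbb E\big[\mathbf 1[t^\star\ge t](1-\psi(\pi_t)-\alpha)\big]\ge\frac14\sum_{t=1}^T\big(\Pr(t^\star>t)-\alpha\big)\ge\frac T8 .$$

For the last claim, fix $d\ge4r+2$ and let $q\to\infty$. Then $S^r(G+\sqrt{AT})=O(T/q)$ and $S^\gamma\,\mathbb E[C]=O(Tq^{2\gamma-1})$. Both remain $o(T)$ after multiplication by any fixed power of $\log(SAT)$. ∎
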